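# Exact Metropolis–Hastings from Minibatches for Losses of Low Approximate Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accept–reject step of a Markov chain for a Gibbs posterior involves all $n$ observations, and evaluating it on a minibatch biases the chain. We remove this bias whenever the vectors of per-observation losses lie, up to a known tolerance, in an unknown $D$-dimensional subspace of $\mathbb R^n$ with a known incoherence bound. Unless a pilot batch fails, which has a prescribed small probability, our algorithm returns the empirical loss with exactly Gaussian noise at any sequence of parameters. For bounded losses and inverse temperature at most $n$, it makes $O(D\log n)$ passes over the data in the entire run. Every other query has expected cost polynomial in $D$, $\log n$, the tolerance and the incoherence. The resulting chain is exact and keeps at least half of the full-data spectral gap. In the worst case, any sampler needs order $D$ passes to produce $D$ samples. The result applies to singular and multimodal posteriors of models with a hidden regular parameter, given one near-minimizer of the loss. If the equivalent parameters form a smooth compact connected manifold, we obtain exact sampling at a cost per effective sample that is polylogarithmic in $n$.

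## 1 Introduction

A posterior distribution over network weights describes how much a fitted model owes to the particular training set. Markov chain Monte Carlo can explore this distribution without a parametric approximation. Its correctness usually rests on a Metropolis–Hastings (M-H) step, which reads the whole training set at every iteration.

The `AdamMCMC` algorithm of Bieringer et al. (2023) shows the resulting difficulty. Its invariance theorem concerns the full-data M-H step. Its experiments, on more than a million observations, use a batch of 512 instead. The authors point out that this leaves a bias, and they assess it numerically on short runs. We ask when such a step can be both cheap and exact for a model whose weights are not identifiable.

Sequential tests (Korattikara et al., 2014) and subsampled pseudo-posteriors (Zhao and Tang, 2026) accept some error in the target. Exact subsampling without control variates is subject to the lower bounds of Zhang et al. (2020); see also Johndrow et al. (2020). The successful methods use control variates supplied by the user, obtained by expanding the loss in the parameter or in the data (Quiroz et al., 2019). A Taylor expansion at the mode can make the cost per effective sample independent of $n$ (Bierkens et al., 2019; Cornish et al., 2019). These guarantees need the posterior to concentrate at one point. Bardenet et al. (2017) leave efficient subsampling beyond this Bernstein–von Mises regime as an open challenge. Network posteriors lie beyond it: they remain spread over a set of equivalent weights, and there the Taylor remainder is typically of order $n$.

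We let the chain learn its control variates, which are the losses at a few weights that it has already queried.

- We prove that $O(D\log n)$ such weights suffice when bounded loss vectors have approximate rank $D$ in the sense of Assumption 1 and $\lambda\le n$. They need not be known in advance, and learning them does not alter the law of the chain (Theorem 1).
- We prove that this number of passes is optimal in the worst case up to the logarithm, even among approximate samplers with unlimited memory (Theorem 2).
- If the loss depends on the weights through an unknown regular parameter and a near-minimizer is given, an exact step in the bulk of the posterior costs polylogarithmically many evaluations, provided the proposal ratio is moderate (Theorem 3). For a smooth compact connected set of equivalent weights, the same holds for an effective sample (Theorem 4).

Section 2 recalls M-H steps with noisy losses. Section 3 presents the algorithm and the lower bound, and Section 4 treats non-identifiable models. Section 5 concludes. The proofs are in Appendix A.

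## 2 Metropolis–Hastings with a Noisy Loss

Let $\ell_1,\dots,\ell_n$ be the losses of the observations as functions of weights $\vartheta\in\Omega\subset\mathbb R^P$, with $n\ge3$. For an inverse temperature $\lambda\ge1$ and a prior $p$, the Gibbs posterior is
$$p_\lambda(\vartheta)\propto e^{-\lambda L_n(\vartheta)}p(\vartheta),\qquad L_n=\frac1n\sum_{i=1}^n\ell_i .$$
We measure cost in *evaluations* of a single $\ell_i$ or its gradient. A *pass* evaluates all $n$ losses at one parameter.

The logarithm of the M-H ratio for a move from $\vartheta$ to $\tau$ has the form
$$t=H-\lambda\big(L_n(\tau)-L_n(\vartheta)\big).$$
Here $H$ collects the prior, the proposal densities and any auxiliary variables. We assume that it can be computed without a pass. Proposals outside $\Omega$ are rejected at once.

Suppose that we can draw independent $Y(\vartheta)\sim\mathcal N(\lambda L_n(\vartheta),s^2)$ and $Y(\tau)\sim\mathcal N(\lambda L_n(\tau),s^2)$, up to a common additive constant. The penalty method of Ceperley and Dewing (1999) accepts with probability
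$$1\wedge\exp\big(H-Y(\tau)+Y(\vartheta)-s^2\big). \tag{1}$$
Its average is $a(t)=\mathbb E[1\wedge e^{t+W}]$ with $W\sim\mathcal N(-s^2,2s^2)$, and
$$a(t)=e^ta(-t),\qquad (1-s)(1\wedge e^t)\le a(t)\le 1\wedge e^t. \tag{2}$$
The identity holds because tilting the law of $W$ by $e^W$ gives the law of $-W$. The upper bound is Jensen's inequality. The lower bound follows from $a(t)\ge(1\wedge e^t)\,\mathbb E[1\wedge e^W]$ and $\mathbb E[1\wedge e^W]=2\,\mathbb P(W>0)\ge1-s$.

Thus (1) satisfies detailed balance. For a reversible kernel, the spectral gap is the infimum of $\mathcal E(f)/\mathrm{Var}(f)$, where $\mathcal E(f)=\frac12\mathbb E[(f(\vartheta^{(1)})-f(\vartheta^{(0)}))^2]$ at stationarity. By (2), the gap under (1) is at least $1-s$ times the full-data gap.

An ordinary minibatch estimate cannot serve as $Y$. It is not Gaussian, and its variance is unknown and typically far too large.

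## 3 Exact Stochastic Corrections

### 3.1 Low Approximate Rank

Write $h(\vartheta)=(\lambda\ell_i(\vartheta))_{i\le n}\in\mathbb R^n$, and let a bar denote the mean of the entries of a vector. We also allow $h_i(\vartheta)=\lambda(\ell_i(\vartheta)-\ell_i(\hat\vartheta))$ for a fixed $\hat\vartheta$, which shifts $\bar h$ by a constant. Set $\|v\|_n^2=\frac1n\sum_iv_i^2$.

**Assumption 1.** There are a subspace $V\subset\mathbb R^n$ of dimension at most $D$, constants $\Lambda,R\ge1$ and a function $b\ge1$ such that
$$\|v\|_\infty\le\Lambda\|v\|_n\quad\text{for all }v\in V,$$
$$\min_{v\in V}\|h(\vartheta)-v\|_\infty\le b(\vartheta),\qquad \|h(\vartheta)\|_\infty\le R\,b(\vartheta)\quad\text{for all }\vartheta\in\Omega .$$

The algorithm is given the incoherence $\Lambda$ and the tolerance $b$. It does not know $V$, and no smoothness in $\vartheta$ is required. Any control variate of the form $\sum_{l\le D}v_{l,i}\,\phi_l(\vartheta)$ with a uniformly bounded remainder provides an approximating subspace. This includes Taylor expansions in every parametrization of the model.

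We draw a *pilot batch* $S$ of independent uniform indices once, and write $\|v\|_S^2=|S|^{-1}\sum_{i\in S}v_i^2$. We call $S$ *norming* if
$$\|v\|_\infty\le2\Lambda\|v\|_S\quad\text{for all }v\in V. \tag{3}$$

### 3.2 Learning the Control Variates

The algorithm keeps a list of *anchors* at which it has made a pass. At a new parameter, it regresses the pilot losses on those of the anchors. A poor fit creates a new anchor. A good fit certifies that the residual is small on all $n$ observations, and the following lemma then applies.

**Lemma 1.** *Given independent draws of a variable with values in $[-\beta,\beta]$ and unknown mean $\mu$, one can generate an exact $\mathcal N(\mu,s^2)$ variable from at most $8\lceil\beta^2/s^2\rceil$ draws on average.*

> **Algorithm 1.** Write $x(\vartheta)=h(\vartheta)/b(\vartheta)$. The state is a list of anchors, initially empty, with vectors $x_1,\dots,x_k$ whose means are known. On a query $\vartheta$:
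>
> 1. Evaluate $x=x(\vartheta)$ on $S$ and solve the ridge regression
> $$e^2=\min_{c\in\mathbb R^k}\Big\|x-\sum_jc_jx_j\Big\|_S^2+k|c|^2 .$$
> 2. If $e>2+2\sqrt k$, make a pass, add $\vartheta$ to the anchors and return a draw from $\mathcal N(\bar h(\vartheta),s^2)$.
> 3. Otherwise let $w=x-\sum_jc_jx_j$. Apply Lemma 1 to the entries $b(\vartheta)w_i$ at fresh uniform indices $i$, with $\beta=12\Lambda(1+\sqrt k)\,b(\vartheta)$. Return the result plus $b(\vartheta)\sum_jc_j\bar x_j$.

Entries of the anchor vectors are recomputed when needed, so no vector of length $n$ is stored.

**Theorem 1.** *Let Assumption 1 hold and $s\in(0,1]$. If $|S|\ge4\Lambda^2\log(\Lambda^2/\varepsilon)$, then $S$ is norming with probability at least $1-\varepsilon$. For every norming $S$ and every adaptively chosen sequence of queries, finite or infinite, the following hold.*

*(a) Conditionally on the past and on the query $\vartheta$, the answer has law exactly $\mathcal N(\bar h(\vartheta),s^2)$.*

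*(b) The total number of passes is at most*
$$K=D\,(6+4\log_2R).$$

*(c) Apart from these passes, a query at $\vartheta$ costs $O\big(|S|+\Lambda^2(K+1)^2b(\vartheta)^2/s^2\big)$ evaluations on average.*

By (a), the chain that uses Algorithm 1 in (1) accepts with probability $a(t)$, whatever the current anchors are. It is therefore a Markov chain with the exact invariant distribution, although the control variates adapt to its past. From now on we take $s=1/2$, so that at least half of the spectral gap is kept. If $|h_i(\vartheta)|\le b(\vartheta)$ for all $i$, as for an interpolating model with a known bound on its losses, then $D=0$ and no pass is made.

The theorem applies to the version of `AdamMCMC` in Theorem 1 of Bieringer et al. (2023), with randomized momenta and the correction factor. Store a minibatch gradient $G\sim Q(\vartheta,\cdot)$ with the state, use it in place of $\nabla L_n(\vartheta)$, and draw a new one at each proposal. The Gaussian momentum update preserves
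$$p_\lambda(\mathrm d\vartheta)\,Q(\vartheta,\mathrm dG)\prod_{l=1}^2\mathcal N\Big(\mathrm dm_l;\,G^l,\frac{\rho_l^2}{1-\beta_l^2}I_P\Big),$$
where $\beta_l,\rho_l$ are their momentum parameters and powers are taken entrywise. The M-H ratio for this target has the form of Section 2. With (1), the $\vartheta$-marginal of the invariant law is exactly $p_\lambda$.

The ingredients have precedents. Testing a new column on a few entries, and reading it fully only if it is new, is the adaptive matrix completion of Krishnamurthy and Singh (2013) and Balcan and Zhang (2016). The count in (b) is the determinant argument of linear bandits (Abbasi-Yadkori et al., 2011). Random norming sets appear in Cohen et al. (2013). Lemma 1 is rejection sampling with a Poisson coin, as in Beskos and Roberts (2005) and, for stochastic queries, Chen et al. (2026). The step added here is a deterministic residual bound, valid for all adaptive queries at once, which makes learned control variates compatible with an exact chain.

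### 3.3 The Number of Passes Is Nearly Optimal

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $D\ge101$, let $n\ge CD^2$ be even and let $\lambda=n$. There is a family of data sets, with smooth losses and a uniform prior on a rectangle in $\mathbb R^2$, that satisfy Assumption 1 with $\Lambda=2\sqrt D$, $b\equiv1$ and $R=2n$.*

*Suppose that, on every member, a randomized algorithm outputs $T$ points within total variation distance $1/10$ of $T$ independent posterior draws. Then on some member it makes at least*
$$c\,n\min\{T,D\}$$
*evaluations on average, even if each evaluation returns all derivatives of $\ell_i$.*

Slow mixing plays no role in this bound. Every posterior in the family is at most a constant multiple of one fixed density, so a full-data independence sampler has a constant gap.

## 4 Non-Identifiable Models

### 4.1 Analytic Networks

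The first application needs no assumption on the shape of the posterior.

**Corollary 1.** *Let the observations $(z_i,y_i)\in[-1,1]^d\times\mathcal Y$ be i.i.d. with a density bounded below, where $\mathcal Y$ is finite. Let $\Omega$ be compact, and let each $\ell(\cdot,\cdot,y)$ be real analytic near $\Omega\times[-1,1]^d$. Let $\lambda\le n$ with $n$ large. With probability at least $1-2/n$, exact M-H steps need $O(\log^{d+1}n)$ passes in total and $O(\log^{4d+2}n)$ further evaluations per step on average. The constants depend on the model and the data law.*

This covers $\tanh$ or GELU classifiers of any fixed architecture with the cross-entropy loss. The bound is exponential in the input dimension. The next class has polynomial bounds.

### 4.2 A Hidden Regular Parameter

**Assumption 2.** The losses factor as $\ell_i=g_i\circ F$. The map $F$ is measurable from $\Omega$ to the closed unit ball of $\mathbb R^r$, and $F(\hat\vartheta)=0$ for a given $\hat\vartheta$. On that ball, the $g_i$ are $C^2$ with $|\nabla g_i|,\|\nabla^2g_i\|\le\kappa$ for some $\kappa\ge2$. Moreover, $g=(g_i)_{i\le n}$ satisfies
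$$\|g(u)-g(0)\|_n\ge\frac{|u|}\kappa,\qquad \bar g(u)-\bar g(0)\ge\frac{|u|^2}\kappa-\frac\kappa\lambda\qquad(|u|\le1).$$

The algorithm knows $\hat\vartheta$, $r$ and $\kappa$, but neither $F$ nor $g$. Since $F$ is arbitrary, the posterior may be singular and have any number of modes.

An example is logistic regression with bounded, well-conditioned features, whose coefficient vector is any bounded function of the weights. This includes deep linear networks, tensor factorizations and networks with polynomial activations. In these models the last inequality holds when $\hat\vartheta$ is within $O(1/\lambda)$ of the best loss over coefficient vectors.

Define
$$U(\vartheta)=\lambda\big(L_n(\vartheta)-L_n(\hat\vartheta)\big),\qquad d_S(\vartheta)=\big\|(\ell_i(\vartheta)-\ell_i(\hat\vartheta))_i\big\|_S .$$
We run Algorithm 1 on the losses centered at $\hat\vartheta$, with
$$\Lambda=\kappa^2,\qquad b=1+2\kappa^3\lambda d_S^2,\qquad |S|=\big\lceil8\kappa^4\big((r+1)\log(21\kappa^2)+\log(1/\varepsilon)\big)\big\rceil .$$

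A shortcut handles proposals with a very large loss. If
$$H+2\kappa+4\kappa^3\lambda d_S(\vartheta)^2-\kappa^{-3}\lambda d_S(\tau)^2\le-\log n, \tag{4}$$
we reject with probability $1-1/n$. With the remaining probability, we compute $t$ from all the data and accept with probability $n\,a(t)$.

**Theorem 3.** *Under Assumption 2, the following holds with probability at least $1-\varepsilon$ over $S$. Every proposal is accepted with probability exactly $a(t)$. At most $r(6+4\log_2(\kappa\lambda))$ anchors are created. Apart from their passes, the decision on a proposal from $\vartheta$ costs on average*
$$O\Big(|S|+\kappa^Cr^2\log^2(\kappa\lambda)\,\big(U(\vartheta)_++H_++\log n\big)^2\Big)$$
*evaluations, where $C$ is universal. If the prior mass of $\{\lambda|F|^2\le1\}$ is at least $e^{-J}$, then $p_\lambda(U>u)\le e^{J+2\kappa-u}$ for all $u$.*

For a Lipschitz $F$ and a uniform prior on a convex body, shrinking $\Omega$ towards $\hat\vartheta$ shows that $J=O(P\log\lambda)$ as $\lambda\to\infty$. A stationary random walk step, for which $H=0$, then has polylogarithmic cost at $\lambda=n$.

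### 4.3 Cost per Effective Sample

Cheap steps do not yet give cheap samples. The posterior lies within about $\lambda^{-1/2}$ of the set $\mathcal M=F^{-1}(0)$, and a random walk explores $\mathcal M$ slowly.

Manifold samplers address this with explicit constraints and their Jacobians (Zappa et al., 2018; Au et al., 2023). Rudolf and Sprungk (2022) analyze concentration along linear subspaces. These methods use the full likelihood. We instead follow $\mathcal M$ with an optimizer that sees only the pilot batch.

**Assumption 3.** Assumption 2 holds, together with the following conditions.

- The prior is uniform on an open set $\Omega\subset B_1:=B(\hat\vartheta,\kappa)$.
- The function $\bar g$ is convex on $\{|u|\le1/\kappa\}$.
- The map $F$ is $C^2$, with $\|\mathrm DF\|,\|\mathrm D^2F\|\le\kappa$ and $|F|\ge\operatorname{dist}(\cdot,\mathcal M)/\kappa$ on $\Omega$.
- The set $\mathcal M$ is connected, its $1/\kappa$-neighborhood lies in $\Omega$, and $\mathrm DF\,\mathrm DF^\top\succeq\kappa^{-2}I_r$ on $\mathcal M$.

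Then $\mathcal M$ is a compact connected $C^2$ manifold. Hence the probability measure $\nu\propto\det(\mathrm DF\,\mathrm DF^\top)^{-1/2}\,\mathrm{vol}_{\mathcal M}$ has a finite Poincaré constant $C_{\mathcal M}$. An example is the network $z\mapsto|W^\top z|^2$ with more hidden units than inputs and a positive definite fitted matrix $WW^\top$.

Put $N=\kappa P\log\lambda$, $\delta=N^{-c_1}$ and $\sigma=\delta/\sqrt\lambda$. Let $\Gamma$ perform $\lceil16\kappa^8\log\lambda\rceil$ gradient steps of size $\kappa^{-4}$ on $d_S^2/2$, stopping if an iterate is outside $\Omega$. For $v\in\mathbb R^P$ define
$$\Delta_v(x)=\Gamma(x+v)-\Gamma(x),\qquad\Phi_+(x)=x+\Delta_v(x).$$
An approximate inverse $\Phi_-(x)$ is given by $\lceil2\log_2\lambda\rceil$ iterations of $z\mapsto x-\Delta_v(z)$, started at $z=x$.

The chain chooses each of the following three moves with probability $1/3$, and decides as in Theorem 3.

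- *Forward or backward move.* Draw $v\sim\mathcal N(0,\delta^2I_P)$ and $\xi\sim\mathcal N(0,I_P)$. Propose $\tau=\Phi_\pm(\vartheta)+\sigma\xi$, with
$$H=\frac{|\xi|^2}2-\frac{|\vartheta-\Phi_\mp(\tau)|^2}{2\sigma^2}.$$
- *Restart.* Make an independence proposal from the equal mixture of the uniform laws on $B_1$ and on $B_0:=B(\hat\vartheta,1/(\kappa\sqrt\lambda))$.

For each $v$, the forward and backward moves are each other's reversal. The chain is therefore $p_\lambda$-reversible, however inaccurate $\Gamma$ is. Adding Gaussian noise to the output of an optimizer to obtain a tractable ratio is due to Tjelmeland and Hegstad (2001).

**Theorem 4.** *There are universal constants $c_1,c_2,C$ with the following property. Let Assumption 3 hold, let $\lambda\ge\max\{3,N^{c_2}\}$, and start the chain uniformly on $B_0$. With probability at least $1-\varepsilon$ over $S$:*

*(a) the chain is $p_\lambda$-reversible with spectral gap at least $N^{-C}/(1+C_{\mathcal M})$;*

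*(b) it creates at most $r(6+4\log_2(\kappa\lambda))$ anchors;*

*(c) apart from their passes, each step costs at most $N^C(\log^2n+\log(1/\varepsilon))$ evaluations on average, including the proposal.*

The asymptotic variance of an ergodic average is at most $2/\text{gap}$ times the posterior variance. For $\lambda=n$ and fixed $\varepsilon$, an effective sample thus costs $(1+C_{\mathcal M})\operatorname{poly}(\kappa,P,\log n)$ evaluations, in addition to the $O(r\log n)$ anchor passes of the whole run.

## 5 Conclusion

An exact minibatch M-H step needs neither a posterior with a single mode nor hand-made control variates. Under an incoherence condition, the approximate rank of the loss vectors bounds the number of passes over the data, and this bound is optimal in the worst case up to a logarithm. For smooth non-identifiable models with a compact connected set of equivalent weights, it leads to exact effective samples at polylogarithmic cost.

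The results have limits. The user must supply a valid tolerance and incoherence bound, and exactness is conditional on the pilot batch. Theorems 3 and 4 do not count the cost of finding $\hat\vartheta$. The exponents are not optimized, and we report no experiments. The method helps only when the rank is much smaller than $n$, so we make no claim of a speed-up for the particular network of Bieringer et al. (2023).

## Appendix A: Proofs

### A.1 Proof of Lemma 1

First let the draws $W_l$ lie in $[-1,1]$ with mean $\alpha$. We generate $\mathcal N(\alpha,1)$. Let $\varphi$ be the standard normal density. Propose $X$ with density proportional to $\varphi(x)e^{|x|}$, draw $M\sim\mathrm{Poisson}(2|X|)$, and accept with probability
$$\prod_{l=1}^M\frac{1+\operatorname{sgn}(X)W_l}2 .$$
Given $X$, this has mean $e^{\alpha X-|X|}$. The first accepted proposal therefore has density proportional to $\varphi(x)e^{\alpha x}$, as required. By Wald's identity, the expected number of draws is
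$$2e^{-\alpha^2/2}\int|x|e^{|x|}\varphi(x)\,\mathrm dx<8 .$$

In general, let $J=\lceil\beta^2/s^2\rceil$ and divide the draws by $s\sqrt J$. Generate $J$ independent variables with law $\mathcal N(\mu/(s\sqrt J),1)$. Their sum times $s/\sqrt J$ has law $\mathcal N(\mu,s^2)$. ∎

### A.2 Proof of Theorem 1

*Step 1: The pilot batch.* We may assume $V\ne\{0\}$. Choose a $\|\cdot\|_n$-orthonormal basis of $V$, and let $u_i\in\mathbb R^{\dim V}$ collect the $i$-th entries of the basis vectors. Then $\frac1n\sum_iu_iu_i^\top=I$ and $|u_i|\le\Lambda$. Taking the trace gives $\dim V\le\Lambda^2$.

We use the matrix Chernoff bound (Tropp, 2012). For $m$ independent positive semidefinite $q\times q$ matrices with mean $I$ and norm at most $\Lambda^2$, the smallest eigenvalue of their average is below $\gamma\in(0,1)$ with probability at most $q\exp(-(1-\gamma)^2m/(2\Lambda^2))$. With $\gamma=1/4$, we get $\|v\|_n\le2\|v\|_S$ on $V$, except with probability $\Lambda^2e^{-|S|/(4\Lambda^2)}\le\varepsilon$. This implies (3).

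*Step 2: The residual bound.* Suppose $e\le2+2\sqrt k$. Since $|c|_1\le\sqrt k|c|$,
$$\|w\|_S+|c|_1\le\sqrt2\,e\le3(1+\sqrt k).$$
Each of $x,x_1,\dots,x_k$ is within distance $1$ of $V$ in the maximum norm. Hence there is $v\in V$ with $\|w-v\|_\infty\le1+|c|_1$. By (3),
$$\|w\|_\infty\le2\Lambda\big(\|w\|_S+1+|c|_1\big)+1+|c|_1\le12\Lambda(1+\sqrt k).$$
Lemma 1 therefore applies with the stated $\beta$. The answer is Gaussian with variance $s^2$ and mean $b(\vartheta)(\bar w+\sum_jc_j\bar x_j)=\bar h(\vartheta)$.

The bound on $w$ holds for every query and every list of anchors. After a pass, the answer has the right law by construction. This proves (a).

*Step 3: The number of anchors.* Work in $\mathbb R^{|S|}$ with the inner product of $\|\cdot\|_S$, and let $V_S$ be the restriction of $V$ to $S$. Let $v$ and $v_j$ be the orthogonal projections of the restrictions of $x$ and $x_j$ onto $V_S$. Each projection has norm at most $R$ and error at most $1$. On $V_S$ define
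$$A_k=I+\sum_{j\le k}v_j\otimes v_j .$$

Suppose $\langle v,A_k^{-1}v\rangle\le1$. Put $y=A_k^{-1}v$ and $c_j=\langle v_j,y\rangle$. Then
$$v-\sum_jc_jv_j=y,\qquad\|y\|_S^2+|c|^2=\langle y,A_ky\rangle\le1 .$$
It follows that $\|x-\sum_jc_jx_j\|_S\le2+\sqrt k$ and $k|c|^2\le k$. Thus $e\le2+2\sqrt k$, and no anchor is created.

Every new anchor therefore has $\langle v,A_k^{-1}v\rangle>1$. This is impossible if $D=0$. Otherwise it gives
$$\det A_{k+1}=\big(1+\langle v,A_k^{-1}v\rangle\big)\det A_k>2\det A_k .$$
By the arithmetic–geometric mean inequality, $2^k\le\det A_k\le(1+kR^2/D)^D$. With $z=k/D$, we obtain $2^z\le(1+z)R^2$. If $z\ge6$, then $1+z\le2^{z/2}$, and so $z\le4\log_2R$. This proves (b).

*Step 4: The cost.* The regression uses $|S|$ new entries. Lemma 1 uses $O(\Lambda^2(K+1)b(\vartheta)^2/s^2)$ indices on average, and each index requires at most $K+1$ entries. This proves (c). ∎

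### A.3 Proof of Theorem 2

*Step 1: The instances.* Let $J=D-1$ and $\Omega=[-1,1]\times[0,J]$. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For signs $\zeta_{ij}$ set
$$\ell_i(\vartheta_1,\vartheta_2)=\frac{\vartheta_1^2}2-\vartheta_1\sum_{j=1}^J\zeta_{ij}\,\chi(\vartheta_2-j+1).$$
Let $X_1,\dots,X_J$ be independent fair bits and $\omega=2\lceil2\sqrt n\rceil\le5\sqrt n$. Draw the columns independently, with column $j$ uniform among the sign vectors with sum $\omega X_j$. Call the cell $\{j-1\le\vartheta_2<j\}$ *heavy* if $X_j=1$.

Every $h(\vartheta)$ lies in the span $V$ of the constant vector and the $J$ columns, and $\|h\|_\infty\le2n$. The Gram matrix of these $D$ vectors in $\|\cdot\|_n$ has unit diagonal. Its other entries have second moment $O(1/n)$, because $\omega^2\le25n$ and $\mathbb E[\zeta_{1j}\zeta_{2j}]=O(1/n)$.

For $n\ge CD^2$, Markov's inequality shows that this matrix is within Frobenius distance $3/4$ of $I$ with probability at least $0.99$. In that case, a vector $v\in V$ with coefficients $c$ satisfies
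$$\|v\|_\infty\le\sqrt D\,|c|\le2\sqrt D\,\|v\|_n .$$
By Hoeffding's inequality, at least $J/3$ cells are heavy with probability at least $0.99$. The family consists of the instances with both properties.

*Step 2: What a sampler must achieve.* All heavy cells have the same posterior mass, and so do all other cells. The ratio of the two masses is
$$\int_0^1\mathbb E\cosh\big(Z\omega\chi(u)\big)\,\mathrm du,$$
where $Z\sim\mathcal N(0,1/n)$ is conditioned on $[-1,1]$. Its lower limit as $n\to\infty$ is at least $e^8/2$. It thus exceeds $100$ if $C$ is large. On the family, the heavy cells carry mass at least $0.98$, and each has mass at most $3/J$.

Let $T'=\min\{T,\lfloor J/100\rfloor\}$, and let $M$ count the distinct heavy cells among the first $T'$ outputs. For independent posterior draws, $\mathbb EM\ge0.95\,T'$.

Suppose that the algorithm uses at most $Q$ evaluations on average on each member. Stop it after $20Q$ evaluations, with arbitrary output if it has not finished. On each member, $\mathbb EM\ge(0.95-0.1-0.05)T'$. Averaging over the random instance gives
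$$\mathbb EM\ge0.78\,T'. \tag{5}$$

*Step 3: What it can learn.* An evaluation depends on at most one sign, so we reveal that sign. Once $n/4$ entries of a column have been read, we also reveal its bit. Given the transcript, the columns remain independent. Let $\pi_j$ be the conditional probability that $X_j=1$. It is a martingale and changes only when column $j$ is read.

Suppose that $k<n/4$ entries of the column are known and have sum $z$. The next entry has conditional mean $(\omega X_j-z)/(n-k)\in[-1/2,1/2]$. Its probabilities under the two values of $X_j$ thus lie in $[1/4,3/4]$ and differ by at most $\omega/n$. By Bayes' formula, $\pi_j$ changes by at most $\omega/n$.

Revealing a bit changes $\pi_j$ by at most $1$, and this happens at most $80Q/n$ times. Orthogonality of martingale increments gives
$$\mathbb E\sum_j\Big(\pi_j-\frac12\Big)^2\le20Q\cdot\frac{25}n+\frac{80Q}n=\frac{580Q}n .$$
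The outputs occupy at most $T'$ cells. By the Cauchy–Schwarz inequality,
$$\mathbb EM\le\frac{T'}2+\sqrt{\frac{580\,T'Q}n}.$$
Together with (5), this gives $Q\ge c\,n\min\{T,D\}$. ∎

For the remark after the theorem, note that $e^{-nL_n}\le e^{25}e^{-n\vartheta_1^2/4}$, while $\int_\Omega e^{-nL_n}\ge J\int_{-1}^1e^{-nu^2/2}\,\mathrm du$.

### A.4 Proof of Corollary 1

By compactness, the functions $z\mapsto\ell(\vartheta,z,y)$ extend holomorphically to one complex neighborhood of the cube, with a uniform bound. Their Chebyshev series, truncated at degree $k$ in each variable, have uniform error $O(e^{-ck})$. Choose $k=O(\log n)$ so that this error is at most $1/n$.

Let $\mathcal P$ be the space of functions that are such polynomials for each $y$. It has dimension $D=|\mathcal Y|(k+1)^d$. The Legendre expansion bounds the supremum of such a polynomial by $(k+1)^d$ times its $L^2$ norm under the uniform law. Since the density is bounded below, $\sup|f|\le\Lambda_0\|f\|_{L^2}$ on $\mathcal P$ under the data law, with $\Lambda_0=O(\log^dn)$.

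Apply the matrix Chernoff bound of Section A.2 to the $n$ observations. For large $n$, it gives $\|f\|_{L^2}\le2\|f\|_n$ on $\mathcal P$ with probability at least $1-1/n$. Assumption 1 then holds with $\Lambda=2\Lambda_0$, $b\equiv1$ and $R=O(n)$. Theorem 1 with $\varepsilon=1/n$ completes the proof. ∎

### A.5 Proof of Theorem 3

*Step 1: The pilot batch measures $|F|$.* For $z\in[0,1]$ and a unit vector $w$, define
$$\psi_i(z,w)=\int_0^1\langle\nabla g_i(yzw),w\rangle\,\mathrm dy .$$
Then $z\psi_i(z,w)=g_i(zw)-g_i(0)$ and $|\psi_i|\le\kappa$. We have $\|\psi(z,w)\|_n\ge1/\kappa$, at $z=0$ by continuity. At a fixed $(z,w)$, the multiplicative Chernoff bound gives $\|\psi\|_S^2\ge1/(2\kappa^2)$, except with probability $e^{-|S|/(8\kappa^4)}$.

Take nets of mesh $1/(10\kappa^2)$ for $z$ and for $w$. They give at most $(21\kappa^2)^{r+1}$ pairs. Moving to the nearest pair changes each $\psi_i$ by at most $1/(5\kappa)$. Hence, with probability at least $1-\varepsilon$,
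$$\|\psi(z,w)\|_S\ge\frac1{2\kappa}\quad\text{for all }z,w. \tag{6}$$
We work on this event. It implies
$$\frac{|F|}{2\kappa}\le d_S\le\kappa|F| . \tag{7}$$

*Step 2: Assumption 1.* Let $V=\{(\langle\nabla g_i(0),u\rangle)_i:u\in\mathbb R^r\}$. The element given by $u$ has maximum norm at most $\kappa|u|$ and $\|\cdot\|_n$-norm at least $|u|/\kappa$. Thus $\Lambda=\kappa^2$ is admissible, and (6) at $z=0$ shows that $S$ is norming.

By Taylor's formula and (7), $h(\vartheta)$ is within $\lambda\kappa|F(\vartheta)|^2/2\le b(\vartheta)$ of $V$. Also $\|h\|_\infty\le\kappa\lambda$. Theorem 1(a)–(c) apply with $D=r$ and $R=\kappa\lambda$. They are statements for a fixed $S$, so $b$ may depend on $S$.

*Step 3: Bounds on $U$.* Insert $u=-\nabla\bar g(0)/\kappa$ in the growth condition and use $\|\nabla^2\bar g\|\le\kappa$. This gives
$$|\nabla\bar g(0)|^2\le\frac{2\kappa^2}\lambda . \tag{8}$$
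Taylor's formula then yields $U\le\kappa+\kappa\lambda|F|^2$. With (7) and the growth condition,
$$\kappa^{-3}\lambda d_S^2-\kappa\le U\le\kappa+4\kappa^3\lambda d_S^2 . \tag{9}$$

*Step 4: Exactness and cost.* By (9), the left side of (4) is at least $t$. If (4) holds, then $n\,a(t)\le ne^t\le1$. The shortcut thus accepts with probability $a(t)$, at expected cost $O(|S|)$.

If (4) fails, then (9) gives
$$b(\vartheta),\,b(\tau)\le\kappa^C\big(U(\vartheta)_++H_++\log n\big).$$
Theorem 1 gives both the acceptance probability and the cost.

Finally, $U\le2\kappa$ on $\{\lambda|F|^2\le1\}$. Hence $\int e^{-U}p\ge e^{-J-2\kappa}$, and the tail bound follows. ∎

### A.6 Proof of Theorem 4

We work on the event (6). Reversibility and (b) follow from Theorem 3.

In this proof, $\lesssim$ and $O(\cdot)$ hide factors $N^C$, with $C$ universal and independent of $c_1,c_2$. We take $c_1$ large, and then $c_2$ so large that $\lambda^{-1/2}\le\delta^2$. The letters $p,q$ denote points of $\mathcal M$.

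Let $\mathrm DF(p)^+$ be the pseudoinverse, and let $\Pi_p=I-\mathrm DF(p)^+\mathrm DF(p)$ be the projection onto the tangent space. By Assumption 3, both matrices change by $O(|p-q|)$ between points at distance less than $1/\kappa$.

*Step 1: The optimizer.* We show that for $p\in\mathcal M$ and $|x-p|\le N^{-C}$,
$$\Gamma(p)=p,\qquad\operatorname{dist}(\Gamma(x),\mathcal M)\le\lambda^{-2},\qquad\|\mathrm D\Gamma(x)-\Pi_p\|\lesssim|x-p|+\lambda^{-1}. \tag{10}$$

Every $\ell_i-\ell_i(\hat\vartheta)$ vanishes on $\mathcal M$. Hence $d_S^2/2$ has zero gradient on $\mathcal M$, which gives the first claim. Its Hessian at $x$ is $Q_p+O(|x-p|)$, where
$$Q_p=\frac1{|S|}\sum_{i\in S}\nabla\ell_i(p)\nabla\ell_i(p)^\top .$$
By (6) at $z=0$, the kernel of $Q_p$ is the tangent space, and its other eigenvalues lie in $[1/(4\kappa^4),\kappa^4]$.

If $p$ is a nearest point to $x$, then $x-p$ is normal to $\mathcal M$. One gradient step maps $x-p$ to $(I-\kappa^{-4}Q_p)(x-p)+O(|x-p|^2)$. It therefore reduces the distance to $\mathcal M$ by the factor $1-1/(8\kappa^8)$, and its length is $O(\operatorname{dist}(x,\mathcal M))$. This proves the second claim.

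It also shows that the iterates $x_j$, continued indefinitely, converge to some $q\in\mathcal M$ with $\sum_j|x_j-q|\lesssim\operatorname{dist}(x,\mathcal M)$. The Jacobian $\mathrm D\Gamma(x)$ is a product of matrices $I-\kappa^{-4}Q_q+O(|x_j-q|)$. Since $\|I-\kappa^{-4}Q_q\|\le1$, it is within $O(\operatorname{dist}(x,\mathcal M))$ of the corresponding power of $I-\kappa^{-4}Q_q$. That power is within $\lambda^{-1}$ of $\Pi_q$. For any $p$ as in (10), we have $|q-p|\lesssim|x-p|$. This proves the third claim.

*Step 2: The bulk is comparable to a product.* For $p,q\in\mathcal M$, the component of $q-p$ normal at $p$ has length at most $\kappa^2|q-p|^2/2$. For $|q-p|<1/\kappa$ this follows by expanding $F(q)=0$ at $p$, and otherwise it is trivial.

By Federer (1959, Theorem 4.18), this inequality means that $\mathcal M$ has reach at least $\kappa^{-2}$. Thus $(p,y)\mapsto p+y$ is a $C^1$ diffeomorphism on normal vectors $y$ of length less than $\kappa^{-2}$. Its Jacobian is $\det(I-W_y)$, where the shape operator satisfies $\|W_y\|\le\kappa^2|y|$.

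Put $\rho=N^4/\sqrt\lambda$, and let $\mathcal C$ be the image of $\mathcal M\times\{|u|<\rho\}$ under
$$\Psi(p,u)=p+\mathrm DF(p)^+u .$$
The Jacobian of $\Psi$ is within a factor $2$ of $\det(\mathrm DF\,\mathrm DF^\top)(p)^{-1/2}$. Moreover, $F(\Psi(p,u))=u+O(\lambda^{-1})$. By (8), $|\nabla\bar g|\lesssim\lambda^{-1/2}$ at points of norm $O(\lambda^{-1/2})$. Therefore
$$U(\Psi(p,u))=\lambda\big(\bar g(u)-\bar g(0)\big)+O(\lambda^{-1/2}).$$
On $\mathcal C$, the posterior is thus within a universal factor of a multiple of the image of $\nu\otimes\mu$, where $\mu\propto e^{-\lambda\bar g}\mathbf 1_{\{|u|<\rho\}}$.

A log-concave law on a convex set of diameter $2\rho$ has Poincaré constant at most $(2\rho/\pi)^2$ (Ferone et al., 2012). By tensorization, every $C^1$ function $\tilde f$ on $\mathcal C$ satisfies
$$\inf_c\int_{\mathcal C}(\tilde f-c)^2p_\lambda\lesssim\int_{\mathcal C}\Big(C_{\mathcal M}|\nabla_p(\tilde f\circ\Psi)|^2+\rho^2|\nabla_u(\tilde f\circ\Psi)|^2\Big)\circ\Psi^{-1}\;p_\lambda . \tag{11}$$
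Gong et al. (2025) use such a tubular decomposition for Langevin diffusions.

*Step 3: Forward moves are accepted.* Let $x=\Psi(p,u)=p+y$, so that $|y|\lesssim\lambda^{-1/2}$ and $|y|\le\delta$. Call $(v,\xi)$ *typical* if $|v|\le3\delta\sqrt P$ and $|\xi|\le3\sqrt P$. For typical $v$, (10) shows that on $B(p,10\delta\sqrt P)$ the map $\Delta_v$ is bounded by $2|v|$ and has a Lipschitz constant $\eta\lesssim\delta$. In particular $\eta\le1/2$.

The point $p+\Delta_v(p)=\Gamma(p+v)$ is within $\lambda^{-2}$ of some $q\in\mathcal M$ with $|q-p|\lesssim\delta$. Hence
$$\tau=\Gamma(p+v)+y+\big(\Delta_v(x)-\Delta_v(p)\big)+\sigma\xi=q+y+O(\delta\lambda^{-1/2}).$$
Expanding $F$ at $p$ and at $q$ gives $|F(\tau)-F(x)|\lesssim\delta\lambda^{-1/2}$. The gradient bound of Step 2 then yields $|U(\tau)-U(x)|\lesssim\delta$.

The iterates defining $\Phi_-(\tau)$ satisfy
$$z_{j+1}-x=\sigma\xi-\big(\Delta_v(z_j)-\Delta_v(x)\big).$$
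By induction, they stay within $9\delta\sqrt P$ of $x$, and
$$|\Phi_-(\tau)-x|\le\frac{\sigma|\xi|}{1-\eta}+\lambda^{-2}\le\sigma\big(|\xi|+O(\delta)\big).$$
Thus $H\ge-O(\delta)$. For large $c_1$ we get $t\ge-1$ and $a(t)\ge1/(2\mathrm e)$.

For $f\in L^2(p_\lambda)$, define $G(x)^2=\mathbb E[(f(\tau)-f(x))^2\mathbf 1_{\text{typical}}]$ over forward proposals from $x$. We have shown that
$$\int_{\mathcal C}G^2p_\lambda\lesssim\mathcal E(f). \tag{12}$$

*Step 4: Smoothing.* Let $\psi$ be a smooth probability density supported in $\{|\xi|\le3\sqrt P\}$ with $\psi+|\nabla\psi|\lesssim\varphi$, where $\varphi$ is now the standard Gaussian density on $\mathbb R^P$. It is obtained by cutting off $\varphi$ between the radii $2\sqrt P$ and $3\sqrt P$ and normalizing. Write $\psi_\delta,\psi_\sigma$ for its rescalings. For $x\in\mathcal C$, set
$$\tilde f(x)=\iint f(\tau)\,\psi_\delta(z-x)\,\psi_\sigma\big(\tau-\Gamma(z)-x+\Gamma(x)\big)\,\mathrm d\tau\,\mathrm dz .$$
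This averages $f$ over typical forward proposals, with $z=x+v$.

The kernel is $C^1$ in $x$ and integrates to one. We may therefore differentiate it and then subtract $f(x)$ from $f(\tau)$. By the Cauchy–Schwarz inequality,
$$|\tilde f-f|\lesssim G,\qquad|\partial_w\tilde f(x)|\lesssim G(x)\Big(\frac{|w|}\delta+\frac{|(I-\mathrm D\Gamma(x))w|}\sigma\Big).$$

For a unit tangent vector $w$ at $p$, we have $\partial_w\Psi=w+O(\lambda^{-1/2})$. By (10), $|(I-\mathrm D\Gamma(x))\partial_w\Psi|\lesssim\lambda^{-1/2}=\sigma/\delta$. Hence $|\nabla_p(\tilde f\circ\Psi)|\lesssim G/\delta$. In the other variable, $\rho|\nabla_u(\tilde f\circ\Psi)|\lesssim\rho G/\sigma\lesssim G/\delta$. By (11) and (12), there is a constant $c$ with
$$\int_{\mathcal C}(f-c)^2p_\lambda\lesssim(1+C_{\mathcal M})\,\delta^{-2}\,\mathcal E(f). \tag{13}$$

*Step 5: The complement of the bulk.* Every point at distance less than $\rho/\kappa$ from $\mathcal M$ lies in $\mathcal C$. In particular $B_0\subset\mathcal C$. On $\Omega\setminus\mathcal C$ we have $|F|\ge\rho/\kappa^2$, and so $U\ge N^3-\kappa$. On $B_0$ we have $U\le2\kappa$. Since $\log(|B_1|/|B_0|)\le P\log\lambda$, it follows that
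$$\frac{p_\lambda(y)}{|B_1|}\ge\frac{p_\lambda(x)}{|B_0|}\qquad\text{for }x\in\Omega\setminus\mathcal C,\ y\in B_0 . \tag{14}$$

Let $\phi$ be the restart density. By (14),
$$\min\{p_\lambda(x)\phi(y),\,p_\lambda(y)\phi(x)\}\ge\frac{p_\lambda(x)}{2|B_0|}.$$
Together with (2), this gives
$$\int_{\Omega\setminus\mathcal C}\frac1{|B_0|}\int_{B_0}\big(f(x)-f(y)\big)^2\,\mathrm dy\;p_\lambda(x)\,\mathrm dx\lesssim\mathcal E(f).$$
Integrating (14) over $x$ also gives $p_\lambda(\Omega\setminus\mathcal C)/|B_0|\le p_\lambda(y)$ on $B_0$. Therefore
$$\int_{\Omega\setminus\mathcal C}(f-c)^2p_\lambda\lesssim\mathcal E(f)+\int_{B_0}(f-c)^2p_\lambda .$$
With (13), this proves (a).

*Step 6: The cost.* A proposal and its term $H$ require $O(|S|)$ evaluations, and $|S|\lesssim\log(2/\varepsilon)$. For forward and backward moves, $H\le|\xi|^2/2$. For restarts, $H\le\log(2|B_1|/|B_0|)\lesssim1$.

Let $A=e^{3\kappa}|B_1|/|B_0|$. Since $U\ge-\kappa$ on $\Omega$ and $U\le2\kappa$ on $B_0$, the initial law is at most $A\,p_\lambda$. By invariance, so is the law at every later time. Also $p_\lambda(U>u)\le Ae^{-u}$. Hence
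$$\mathbb P\big(U(\vartheta^{(k)})>u\big)\le A^2e^{-u}\quad\text{for all }k .$$
Since $\log A\lesssim1$, the second moments of $U(\vartheta^{(k)})_+$ and $H_+$ are $O(1)$. Theorem 3 now gives (c). ∎
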